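# Counting the local optima of multi-instance separation by concentric balls when bags are formed at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa, Gordillo and Plastria classify bags of points in $\mathbb R^d$ by two concentric balls of maximum margin. Their problem is nonconvex, and we ask how many local optima it has when the instances lie in an arbitrary generic position and only their grouping into bags is random. If the positive instances are dealt uniformly into bags of average size $\bar r$, the expected number is at most $\bar r^{\,d}$, however many bags there are, and this is asymptotically sharp for bags of equal size. If $n$ positive instances of $q$ kinds are dealt into bags of prescribed compositions and size at most $r$, it is $O(\log^{\min\{q-1,d\}}n)$ for fixed $d,q,r$, and the exponent is best possible when $r\ge\min\{q,d+1\}$. In the same setting, a finite global optimum is certified by polylogarithmically many bags on average, and is computed in near-linear expected time without knowledge of the kinds.

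**Keywords:** Multi-Instance Learning, Spherical Separation, Local Optima, Random Sampling, Linear Programming.

## 1 Introduction

In multi-instance classification [11], labels are attached to finite sets of vectors, called bags. Carrizosa, Gordillo and Plastria [6] look for a ball that meets every positive bag and a concentric ball whose interior avoids all negative instances. They maximize the difference of the squared radii. This becomes a linear program once a representative is chosen in each positive bag, so the whole difficulty lies in that choice.

They solve the problem exactly by enumerating $O(n^{d+2})$ configurations of active points, where $n$ counts all instances, and heuristically by Variable Neighborhood Search. On their small random databases with a finite optimum, the heuristic reaches it within a few iterations. This suggests a question: how many local optima does the problem have when the bags are formed at random?

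### 1.1 Earlier work on the problem

We know of no previous answer. The closest results, and the sources of our tools, are the following.

- **Spherical classifiers.** Later spherical models for bags are also nonconvex and are treated by local or heuristic methods [1, 15].
- **Colour Voronoi diagrams.** The radius of the positive ball is governed by the farthest colour Voronoi diagram of the bags. Bounds for this diagram and related envelopes [2] are polynomial in the number of instances, with an exponent growing with $d$.
- **Bases of linear programs.** Clarkson [8] bounded the number of bases with a given number of violated constraints; see also Gärtner and Welzl [14]. Our Lemma 2.2 is a version of this count, and Lemma 4.1 is a Clarkson–Shor argument [10].
- **Pareto records.** Fill and Naiman [12] computed the expected number of corners of a random Pareto frontier. Our logarithmic lower bound realizes these corners as local optima.
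- **Small subproblems.** Our certificates are the support subsamples of scenario optimization [5]. Iterative reweighting [4, 9] is fast whenever a small certificate exists. What we add is a proof that one does.

### 1.2 Our approach

We fix an arbitrary generic set of instances and randomize only the way in which the positive ones are grouped. The instances may be of several kinds, such as witnesses and background, and each bag receives a prescribed number of each kind. The bounds do not depend on the geometry of the data or on the number $\nu$ of negative instances. From now on, $n$ counts positive instances only.

Section 2 describes the model and characterizes local optima. Section 3 shows that, with one kind and $m$ bags, their expected number is at most $(n/m)^d$. Section 4 obtains the bound $O(\log^{\min\{q-1,d\}}n)$ for $q$ kinds, when $d$, $q$ and the maximum bag size are fixed. Under the same restrictions, Section 5 gives an exact algorithm with expected time $(n+\nu)\log^{O(1)}n$. Section 6 discusses the limits of these results.

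## 2 Modeling the problem

Let $P\subset\mathbb R^d$ be the set of $n\ge2$ positive instances, divided into bags $X_1,\dots,X_m$ of sizes $r_1,\dots,r_m\ge1$. Let $N$ be the set of $\nu\ge 1$ negative instances. After eliminating the radii, Problem (8) of [6] asks for a centre $x$ maximizing

$$M(x)=\min_{a\in N}\|x-a\|^2-\max_j\min_{p\in X_j}\|x-p\|^2. \tag{1}$$

We write $L$ for the number of local maximizers of $M$ in $\mathbb R^d$.

### 2.1 Bases and local optima

Put $\ell_p(x)=\|p\|^2-2p^\top x$ and $g(x)=-\min_{a\in N}\ell_a(x)$. Then $g$ is convex and $-M=g+\max_j\min_{p\in X_j}\ell_p$.

A point $z=(x,h)\in\mathbb R^{d+1}$ represents the closed ball with centre $x$ and squared radius $h+\|x\|^2$. Its *cost* is $h+g(x)$, and the positive instances outside it form the set

$$V(z)=\{p\in P:\ell_p(x)>h\}.$$

We say that $z$ *misses* a bag $X$ if $X\subseteq V(z)$.

For a cube $Q=[-T,T]^d$ and a nonempty $S\subseteq P$, consider the linear program

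$$LP(S):\quad\min\ h+y\quad\text{s.t.}\quad h\ge\ell_p(x)\ (p\in S),\quad y\ge-\ell_a(x)\ (a\in N),\quad x\in Q.$$

We assume throughout that the data are *generic*: for all large integers $T$, every $LP(S)$ has an optimal vertex with exactly $d+2$ tight constraints, all with positive multipliers. The optimum is then unique.

Almost all data are generic. An extra tight constraint puts some instance on a sphere determined by other instances. A zero multiplier makes at most $k+1$ instances affinely dependent after projection on some $k$ coordinates. Both events have measure zero.

Call $x$ a *candidate* if it comes from the unique solution of $d+2$ instance constraints taken as equations. We fix $T$ so large that the finitely many candidates are interior to $Q$.

Let $z_S=(x_S,h_S)$ solve $LP(S)$. The *basis* $B$ of $S$ is the set of its tight instances, so $1\le|B|\le d+1$ and $z_B=z_S$. Write $V_B=V(z_B)$. The empty set has the empty basis, with $V_\emptyset=P$. By genericity,

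$$S\text{ has basis }B\iff B\subseteq S\subseteq P\setminus V_B. \tag{2}$$

In particular, no instance of $P\setminus B$ lies on the boundary of the ball $z_B$.

**Definition 2.1.** A basis $B$ is *pivotal* if, for every $p\in B$, all the other instances of the bag of $p$ belong to $V_B$.

**Lemma 2.1.** *For a nonempty family $\mathcal F$ of bags, the local maximizers over $Q$ of the margin of $\mathcal F$ are the centres $x_B$ of the nonempty pivotal bases $B\subseteq\bigcup\mathcal F$ for which $z_B$ misses no bag of $\mathcal F$. Distinct such bases have distinct centres.*

*Proof.* Let $B$ be such a basis. At $x_B$, the minimum of $\ell_p$ over a bag meeting $B$ equals $h_B$ and is attained only in $B$. Over any other bag of $\mathcal F$ it is smaller than $h_B$. So near $x_B$ the negative margin is $g+\max_{p\in B}\ell_p$, which $x_B$ minimizes over $Q$. This also shows that $x_B$ determines $h_B$, and hence $B$.

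Conversely, let $x$ be a local maximizer, and let $S$ consist of one instance nearest to $x$ from each bag. The convex function $g+\max_{p\in S}\ell_p$ dominates the negative margin and equals it at $x$. Hence $x=x_S$, and $z_S$ misses no bag of $\mathcal F$. If $p$ belongs to the basis $B$ of $S$, the other instances of its bag are no nearer to $x$ and are not on the boundary. They therefore lie in $V_B$. □

Applying the lemma to larger cubes shows that every local maximizer in $\mathbb R^d$ is a candidate, and so is interior to $Q$. If $M$ is bounded above, its supremum is the best of finitely many linear programming values and is attained. Maximizing over $Q$ then solves (1).

**Lemma 2.2.** *Let $s$ pairwise disjoint subsets of $P$, called blocks, be given. Call a basis $B$ visible if the blocks cover $B$ and no block meets both $B$ and $V_B$. Let $\beta(B)$ and $\kappa(B)$ be the numbers of blocks meeting $B$ and $V_B$. Let $\gamma_e(k)$ be the coefficient of $t^k$ in $(1-t)^{-e}$. Then, for every $k\ge0$,*

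$$\sum_{B\text{ visible}}\gamma_{d+1-\beta(B)}\big(k-\kappa(B)\big)=\binom{k+d}{d}. \tag{3}$$

*At most $2(s+d)^d$ visible bases have a given value of $\kappa$.*

*Proof.* Keep each block independently with probability $1-t$. By (2), the union of the kept blocks has basis $B$ with probability $(1-t)^{\beta(B)}t^{\kappa(B)}$ if $B$ is visible, and with probability zero otherwise. These probabilities add up to 1. Dividing by $(1-t)^{d+1}$ and comparing coefficients gives (3).

All terms of (3) are nonnegative. So at most $\binom{k+d}{d}$ visible bases have $\beta=d+1$ and $\kappa=k$, where $k\le s$. A visible basis is the basis of the union of the blocks that it meets, so at most $(s+1)^d$ of them have $\beta\le d$. □

### 2.2 Random bags

Let $P$ be divided into *kinds* $P_1,\dots,P_q$ of sizes $n_i\ge1$, and let $i(p)$ be the kind of $p$. Bag $j$ has $r_{ji}$ slots of kind $i$, where $\sum_jr_{ji}=n_i$ and $\sum_ir_{ji}=r_j\le r$. The vector $(r_{j1},\dots,r_{jq})$ is its *composition*. Each $P_i$ is assigned to the slots of its kind by an independent uniform bijection.

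Constants, including those in $O(\cdot)$, depend only on $d,q,r$ unless stated otherwise.

**Remark 2.1.** Suppose that all instances are drawn independently from densities, with $q$ different densities for the positive slots. Conditioning on the sets $P_i$ and $N$ gives the model above, so our upper bounds hold for every choice of the densities. This covers Section 8.2 of [6] with $q=1$, and its Sections 8.1 and 8.3 with $q=2$. It also covers, with $q=2$, the model of Blum and Kalai [3] for instances with a density: condition on which slots fall in the target concept.

For $U\subseteq P$, let $Z(U)$ be the number of bags contained in $U$, and let $u_i(U)=\max\{1,|U\cap P_i|\}$. For a positive vector $a$, define

$$\Psi(a)=\sum_j\prod_i(a_i/n_i)^{r_{ji}},\qquad \Psi(U)=\Psi(u(U)).$$

This function is nondecreasing, and $\Psi(ta)\le t^r\Psi(a)$ for $t\ge1$.

**Lemma 2.3.** *For every fixed $U\subseteq P$:*

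1. *$e^{-r}(\Psi(U)-q)\le \mathbb EZ(U)\le\Psi(U)$.*
2. *$\mathbb E\,t^{Z(U)}\le\exp\big((t-1)\mathbb EZ(U)\big)$ for all $t>0$.*
3. *Let $B\subseteq U$. Given the set of slots occupied by $U$, the probability that every member of $B$ lies in a bag contained in $U$ is at most $(rZ(U))^{|B|}\prod_{p\in B}u_{i(p)}(U)^{-1}$.*

*Proof.* Let $k_i=|U\cap P_i|$, and write $(k)_b$ for a falling factorial. Bag $j$ is contained in $U$ with probability $\prod_i(k_i)_{r_{ji}}/(n_i)_{r_{ji}}$, which is at most its term in $\Psi(U)$. If $k_i\ge r_{ji}$ for all $i$, the probability is at least $e^{-r}$ times that term, since $(k)_b\ge e^{-b}k^b$ for $k\ge b$. For each $i$, the bags with $k_i<r_{ji}$ contribute at most $\sum_jr_{ji}/n_i=1$ to $\Psi(U)$. This proves part 1.

By [16], permutation distributions are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of variables. Hence the indicators of the events $X_j\subseteq U$ are negatively associated. So $\mathbb E\,t^{Z(U)}$ is at most its value for independent indicators, which gives part 2.

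For part 3, the elements of $U\cap P_i$ are placed uniformly in the occupied slots of kind $i$. If $y\le rZ(U)$ of these slots belong to bags contained in $U$, then $b$ given elements land there with probability $(y)_b/(k_i)_b\le(y/k_i)^b$. The kinds are independent. □

Parts 1 and 2, with $t=1/2$, give constants $C,c>0$ such that

$$\Pr[Z(U)\le d+1]\le Ce^{-c\Psi(U)}. \tag{4}$$

## 3 Bags with instances of one kind

Here $q=1$, so $P$ is dealt uniformly into bags of sizes $r_1,\dots,r_m$. No bound on these sizes is needed.

**Theorem 3.1.** *For all generic data with one kind, $\mathbb EL\le(n/m)^d$.*

*Proof.* Every local maximizer solves $LP(S)$ for some choice $S$ of representatives. If $m\le d$, this gives $L\le\prod_jr_j\le(n/m)^d$. Assume then that $m\ge d+1$.

Call a pair $(B,V)$ of disjoint subsets of $P$ *good* if the bag of each $p\in B$ is contained in $V\cup\{p\}$ and no bag is contained in $V$. The probability of this event depends only on $b=|B|$ and $k=|V|$. Denote it by $\pi_{b,k}$, and set it to zero if $b+k>n$. By Lemma 2.1,

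$$\mathbb EL\le\sum_B\pi_{|B|,|V_B|},$$

where $B$ runs over all bases.

*Step 1: removing the geometry.* Fix $(B,V)$ with $b\le d$, and list the remaining instances as $p_1,p_2,\dots$. Suppose that the pair is good. Since $b<m$, some bag avoids $B$. So there is a least $l\ge1$ for which $V\cup\{p_1,\dots,p_l\}$ contains a bag, and the pair $(B\cup\{p_l\},\,V\cup\{p_1,\dots,p_{l-1}\})$ is good. Therefore

$$\pi_{b,k}\le\sum_{k'\ge k}\pi_{b+1,k'}.$$

Iterating gives $\pi_{b,k}\le\sum_{k'}\gamma_{d+1-b}(k'-k)\,\pi_{d+1,k'}$ for all $b\le d+1$. We sum over the bases and apply (3) with singletons as blocks:

$$\mathbb EL\le\sum_k\binom{k+d}{d}\pi_{d+1,k}. \tag{5}$$

*Step 2: evaluating the sum.* Put $P$ in a fixed order. Consider the pairs $(B,V)$ with $|B|=d+1$ for which $B\cup V$ is an initial segment whose last element lies in $B$. Exactly $\binom{k+d}{d}$ of them have $|V|=k$. So the right side of (5) is the expected number of good pairs of this form.

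Such a pair is good exactly when the segment contains precisely $d+1$ bags and $B$ has one element in each. The segment must therefore end where the $(d+1)$-st bag is completed. The set $B$ consists of that last element and an arbitrary element from each of the first $d$ completed bags. Writing $I$ for the index set of those $d$ bags, we obtain

$$\sum_k\binom{k+d}{d}\pi_{d+1,k}=\mathbb E\prod_{j\in I}r_j. \tag{6}$$

For bags of equal size the proof is complete.

*Step 3: unequal sizes.* Give the slots independent uniform times in $[0,1]$, and fill them in that order. The bags then have independent completion times, with distribution functions $t^{r_j}$. Hence, for a $d$-subset $A$ of the indices, $\Pr[I=A]$ does not decrease when a bag of $A$ is exchanged for a smaller bag outside $A$.

Number the bags by nondecreasing size. The $d$-subsets, written as increasing sequences and compared coordinatewise, form a distributive lattice. On it, $\Pr[I=A]$ is nonincreasing and $\prod_{j\in A}r_j$ is nondecreasing. By the FKG inequality [13], such functions have nonpositive covariance under the uniform measure. With Maclaurin's inequality, this gives

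$$\mathbb E\prod_{j\in I}r_j\le\binom md^{-1}\sum_{|A|=d}\prod_{j\in A}r_j\le(n/m)^d.\qquad\square$$

**Theorem 3.2.** *For fixed $d$ and $r$, there are generic data with $m$ bags of size $r$ for which $\mathbb EL\to r^d$ as $m\to\infty$.*

*Proof.* Take one negative instance near the centre of a regular simplex. Place at least $D=\lfloor n/(d+1)\rfloor$ positive instances near each vertex, generically.

Let $B$ be a basis with $|V_B|<D$. Then $P\setminus V_B$ meets every cluster, so its convex hull contains the negative instance in its interior. The objective of $LP(P\setminus V_B)$ thus tends to infinity with $\|x\|$, and its minimizer is a candidate. No facet of $Q$ is tight there, so $|B|=d+1$.

By (3), for every $k<D$ there are exactly $\binom{k+d}{d}$ such bases with $|V_B|=k$. Lemma 2.1 and Step 2 give

$$\mathbb EL\ge\sum_{k<D}\binom{k+d}{d}\pi_{d+1,k}\ge r^d\Pr[\text{the first }D\text{ instances contain }d+1\text{ bags}].$$

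The probability tends to 1 by (4), and Theorem 3.1 supplies the upper bound. □

**Remark 3.1.** One may add very distant negative instances whose convex hull contains $P$. This destroys no local maximizer, and it makes the optimum finite for every grouping by [6, Theorem 3.1]. The same applies to Theorem 4.2 below.

**Remark 3.2.** The randomness cannot be dropped. Take $d=1$, $N=\{0\}$ and $X_j=\{j,-1/j\}$. Then $M\ge-1$, with equality exactly at the $m$ points $(j-1/j)/2$. There are thus at least $m-1$ local maximizers, also after a small generic perturbation. Pairing the perturbed instances at random leaves at most 2 on average.

## 4 Bags with instances of several kinds

For a basis $B$, put $U_B=B\cup V_B$, write $u_i(B)$ for $u_i(U_B)$, and define

$$\omega(B)=\prod_{p\in B}u_{i(p)}(B)^{-1}.$$

Let $J=\lfloor\log_2n\rfloor+1$. The *scale* of $B$ is the vector $(j_1,\dots,j_q)\in\{1,\dots,J\}^q$ given by $2^{j_i-1}\le u_i(B)<2^{j_i}$.

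**Lemma 4.1.** *For every $F\subseteq P$, the sum of $\prod_{p\in B\setminus F}u_{i(p)}(B)^{-1}$ over the bases of a given scale is at most $2^{|F|+d+1}4^q$.*

*Proof.* Sample instances independently, those of $F$ with probability $1/2$ and the others of kind $i$ with probability $2^{-j_i}$. We have $2^{-j_i}\ge1/(2u_i(B))$ and $(1-2^{-j_i})^{2^{j_i}}\ge1/4$. By (2), the sample has basis $B$ with probability at least

$$2^{-|F|}\,2^{-(d+1)}\,4^{-q}\prod_{p\in B\setminus F}u_{i(p)}(B)^{-1}.$$

These events are disjoint. □

**Lemma 4.2.** *Let $\sigma\neq0$ be a vector of integers between $0$ and $r(d+1)$, and let $\tau\in\mathbb R$. Let $\mathcal B$ be the set of nonempty bases with $\sigma_{i(p)}>0$ for all $p\in B$ and*

$$\tau\le\sum_i\sigma_i\log_2u_i(B)<\tau+1.$$

*Then $\sum_{B\in\mathcal B}\omega(B)=O(J^{\min\{q-1,d\}})$, uniformly in $\tau$.*

*Proof.* The scales occurring in $\mathcal B$ satisfy $\sum_i\sigma_ij_i=\tau+O(1)$. There are $O(J^{q-1})$ such scales, so Lemma 4.1 gives the first exponent.

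For the second, we build random blocks whose number of violations measures this linear form. Create blocks $C(i,l,j)$ for $1\le i\le q$, $1\le l\le\sigma_i$ and $1\le j\le J$. Independently, each instance of kind $i$ enters $C(i,l,j)$ with probability $2^{-j}/\sigma_i$, and enters no block with the remaining probability. There are $O(J)$ disjoint blocks.

Fix $B\in\mathcal B$ of scale $(j_i)$. Let $E_B$ be the event that, for each $i$ with $\sigma_i>0$, the block $C(i,1,j_i)$ contains $B\cap P_i$ and avoids $V_B$. As in Lemma 4.1, $\Pr[E_B]\ge c\,\omega(B)$ for a constant $c>0$. On $E_B$, the basis $B$ is visible.

Given $E_B$, the elements of $V_B$ remain independent. Their probabilities of entering the other blocks are multiplied by factors between 1 and 2. Also, $u_i(B)-d-1\le|V_B\cap P_i|\le u_i(B)$. Consequently:

- for $j>j_i$, the block $C(i,l,j)$ meets $V_B$ with probability at most $2^{1+j_i-j}$;
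- for $j<j_i$, it avoids $V_B$ with probability at most $e^{d+1}\exp(-2^{j_i-j-1}/\sigma_i)$.

Both series have bounded sums, so the conditional expectation of $|\kappa(B)-\sum_i\sigma_ij_i|$ is $O(1)$. By Markov's inequality, there is a constant $C$ such that, with probability at least $c\,\omega(B)/2$, the basis $B$ is visible and $|\kappa(B)-\tau|\le C$.

By Lemma 2.2, in every outcome only $O(J^d)$ bases have these two properties. Taking expectations gives $\sum_{B\in\mathcal B}\omega(B)=O(J^d)$. □

**Theorem 4.1.** *For fixed $d,q,r$, all generic data and all compositions,*

$$\mathbb EL=O\big(\log^{\min\{q-1,d\}}n\big).$$

*Proof.* For a composition $\rho$ shared by $m_\rho\ge1$ bags, put

$$\Psi_\rho(B)=m_\rho\prod_i\big(u_i(B)/n_i\big)^{\rho_i}.$$

This is at most $\Psi(U_B)$, and it bounds the probability that some bag of composition $\rho$ is contained in $U_B$.

List the members $p_1,\dots,p_b$ of each basis in a fixed order. Classify the local maximizers by $b$, by the kinds of the $p_l$, and by the compositions $\rho^1,\dots,\rho^b$ of their bags. There are $O(1)$ classes. Fix one, and set

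$$G(B)=\prod_{l=1}^b\Psi_{\rho^l}(B)^{1/b},\qquad\text{so that}\qquad \min_l\Psi_{\rho^l}(B)\le G(B)\le\Psi(U_B).$$

Suppose that $B$ yields a local maximizer of this class. By Lemma 2.1, $Z(U_B)=b\le d+1$, and $U_B$ contains a bag of each composition $\rho^l$. These conditions depend only on the slots occupied by $U_B$. In addition, every member of $B$ lies in a bag contained in $U_B$. By part 3 of Lemma 2.3 and by (4), the probability of all this is at most

$$C\,\omega(B)\min\{G(B),\,e^{-cG(B)}\}. \tag{7}$$

Let $\sigma=\rho^1+\dots+\rho^b$. This vector is positive on every kind present in $B$, and $b\log_2G(B)$ differs from $\sum_i\sigma_i\log_2u_i(B)$ by a quantity independent of $B$. So Lemma 4.2 applies to the bases with $k\le b\log_2G(B)<k+1$, for each integer $k$. Summing (7) gives

$$O\big(J^{\min\{q-1,d\}}\big)\sum_{k\in\mathbb Z}\min\big\{2^{(k+1)/b},\exp(-c2^{k/b})\big\},$$

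and the series converges. □

**Theorem 4.2.** *Let $2\le s\le d+1$ and $m\ge s$. There are generic data with $s$ kinds and $m$ bags, each holding one instance of every kind, for which*

$$\mathbb EL\ge\Big(\ln\frac{m+1}{s}\Big)^{s-1}.$$

*Proof.* Write $\mathbb R^d=\mathbb R^{s-1}\times\mathbb R^{d-s+1}$. Let $v_1,\dots,v_s$ be the vertices of a regular simplex centred at the origin of the first factor. Let $N$ be the vertex set of such a simplex in the second factor, or $N=\{0\}$ if $s=d+1$. Take for $P_i$ any $m$ distinct points of the segment $[v_i,2v_i]$.

Choose $p_i\in P_i$ for each $i$, and consider the ball through $p_1,\dots,p_s$ whose centre lies in the first factor. All points of $N$ are equidistant from this centre, so $d+2$ constraints are tight. They are linearly independent because the two simplices span complementary subspaces. Their multipliers are positive because the origin is in the relative interior of both simplices.

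The ball contains the origin in its interior. It therefore leaves out exactly the points of $P_i$ beyond $p_i$, and contains the nearer ones strictly. These properties persist under a small generic perturbation, after which each $\{p_1,\dots,p_s\}$ is a basis with a candidate centre.

Generate the bijections by giving the slots independent uniform values in $[0,1]$, where a smaller value means a point farther from the origin. Fix distinct bags to supply $p_1,\dots,p_s$, and let $y$ be the product of the values of those $s$ slots. Given the values, the basis is pivotal with probability $y^{s-1}$, and each other bag is missed independently with probability $y$. Since $y$ has density $(\ln(1/y))^{s-1}/(s-1)!$, Lemma 2.1 gives

$$\mathbb EL\ge\frac{(m)_s}{(s-1)!}\int_0^1y^{s-1}(1-y)^{m-s}\Big(\ln\frac1y\Big)^{s-1}dy.$$

This is the integral of [12, Lemma 7.2]. It equals the mean of the convex function $(\ln(1/y))^{s-1}$ under the $\mathrm{Beta}(s,m-s+1)$ law, whose mean is $s/(m+1)$. Jensen's inequality finishes the proof. □

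**Remark 4.1.** Taking $s=\min\{q,d+1\}$ shows that the exponent in Theorem 4.1 is optimal for data with at most $q$ kinds, whenever $r\ge s$. In particular, for bags of fixed size at least 2 with one witness each, the bound is $O(\log n)$, and for bags of size 2 this order is attained.

## 5 A near-linear algorithm in fixed dimension

A small number of local optima does not by itself tell us how to find them. We show that the global optimum is also determined by a small number of bags.

Order $Q\times\mathbb R$ lexicographically, first by cost and then by the coordinates of $x$. For a nonempty family $\mathcal F$ of bags, let $z(\mathcal F)$ be the least point that misses no bag of $\mathcal F$. By Lemma 2.1, it is $z_B$ for a pivotal basis $B$. Let $z^*$ be this point for the family of all bags, and let $D^*$ be the set of points preceding $z^*$. The set $D^*$ is convex, because the cost is convex.

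**Definition 5.1.** A *certificate* is a family $W$ of bags such that every point of $D^*$ misses a bag of $W$, that is, $z(W)=z^*$. We write $\chi$ for the smallest size of a certificate.

### 5.1 Existence of a small certificate

Let $\mathcal K$ be the family of intersections of $d+2$ sets of the form $V(z)$, with $z\in\mathbb R^{d+1}$. There are $O(n^{d+1})$ sets $V(z)$, so $|\mathcal K|=n^{O(1)}$.

We use the cutting lemma [7, 17] in the following form. Given hyperplanes in $\mathbb R^{d+1}$ with nonnegative weights of total $w$, any bounded region can be covered by $O(1+w^{d+1})$ full-dimensional simplices, the interior of each being met by hyperplanes of total weight at most $1/2$.

**Lemma 5.1.** *Let $D\subseteq\mathbb R^{d+1}$ be nonempty and convex, with $\Psi(V(z))\ge\lambda$ for all $z\in D$. There are $O(\log^{q(d+1)}n)$ sets $K\in\mathcal K$, each with $\Psi(K)\ge\lambda/(4q(d+2))^r$, such that every $V(z)$ with $z\in D$ contains one of them.*

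*Proof.* Call a set of at most $d+2$ instances an *obstruction* if it meets $V(z)$ for every $z\in D$. By Helly's theorem, applied to $D$ and the halfspaces $\ell_p(x)\le h$, every subset of $P$ that meets all these $V(z)$ contains an obstruction.

Let $a$ be a vector of $q$ powers of two in $[1,4qn]$. Assign nonnegative weights of maximum total to the obstructions, subject to a load of at most $1/a_i$ on each instance of kind $i$. The load of an instance is the total weight of the obstructions containing it. Call $a$ *rich* if the maximum is at least 1.

If $a$ is rich, rescale the total to 1 and let $w_a(p)$ be the resulting loads. Then

$$w_a(P)\le d+2,\qquad w_a(p)\le1/a_{i(p)},\qquad w_a(V(z))\ge1\quad(z\in D). \tag{8}$$

If $a$ is not rich, fewer than $(d+2)a_i$ instances of kind $i$ carry their full load. By maximality, these instances meet every obstruction. The remaining instances thus contain no obstruction, so some $z\in D$ has only fully loaded instances in $V(z)$. Hence

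$$\lambda\le(d+2)^r\,\Psi(a). \tag{9}$$

Let $w$ be the sum of the $w_a$ over all rich $a$, so that $w(P)=O(\log^qn)$. Apply the cutting lemma to the hyperplanes $h=\ell_p(x)$ with weights $w(p)$. Each set $V(z)$ is attained on an open set, as one sees by raising $h$ slightly. We cover a bounded region containing an open set of this type for each $V(z)$.

To each simplex, associate the set $K$ of instances that lie in $V(z')$ for all its interior points $z'$. This is the intersection, over its vertices $(x,h)$, of the sets $\{p:\ell_p(x)\ge h\}$. Each of these equals $V(x,h-\varepsilon)$ for small $\varepsilon>0$, so $K\in\mathcal K$. Every $V(z)$ is attained in the interior of some simplex, and so contains one such $K$ with $w(V(z)\setminus K)\le1/2$.

For $z\in D$, take this $K$, and let $a_i$ be the least power of two exceeding $2q\,u_i(K)$. If $a$ were rich, we would have $w_a(K)<1/2$ and therefore $w_a(V(z))<1$, contrary to (8). So (9) holds. Since $a_i\le4q\,u_i(K)$, the required bound on $\Psi(K)$ follows. We discard the sets $K$ that do not arise in this way. □

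**Lemma 5.2.** *Fix $A>0$ and an integer $t\ge1$. Let $Y$ be the number of nonempty pivotal bases with $\Psi(V_B)\le A\ln n$. Then $\mathbb EY^t=O(\log^{t(q+d+1)}n)$, with a constant that also depends on $A$ and $t$.*

*Proof.* The bases with $\Psi(V_B)\le A\ln n$ form a deterministic set. Each of them has $\Psi(U_B)\le(d+2)^r\Psi(V_B)=O(\log n)$.

Fix $t-1$ of these bases and reveal the bags containing their members. This decides whether they are pivotal, and it reveals a set $F$ of $O(1)$ instances. The other bags follow the model of Section 2.2 on $P\setminus F$.

Let $B$ be any of the bases, let $U'=U_B\setminus F$, and let $Z'$ count the unrevealed bags contained in $U'$. A positive integer that remains positive after subtracting at most $|F|$ shrinks by a factor of at most $1+|F|$. Hence part 1 of Lemma 2.3 gives

$$\mu=\mathbb EZ'\le(1+|F|)^r\Psi(U_B)=O(\log n).$$

Part 2 gives $\mathbb E\,e^{Z'/(1+\mu)}\le e^2$, so $\mathbb E(1+Z')^{d+1}=O(\log^{d+1}n)$.

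If $B$ is pivotal, each member of $B\setminus F$ lies in an unrevealed bag contained in $U'$. By part 3, the conditional probability of this is

$$O(\log^{d+1}n)\prod_{p\in B\setminus F}u_{i(p)}(B)^{-1}.$$

We sum over the $J^q$ scales with Lemma 4.1. The conditional expectation of $Y$ is then $O(\log^{q+d+1}n)$, whatever was revealed. Expanding $Y^{t-1}$ as a sum over tuples of bases gives $\mathbb EY^t=O(\log^{q+d+1}n)\,\mathbb EY^{t-1}$, and induction completes the proof. □

**Theorem 5.1.** *For fixed $d,q,r,t$ and all generic data, $\mathbb E\chi^t=O(\log^Cn)$, where $C$ and the implied constant depend only on $d,q,r,t$.*

*Proof.* Parts 1 and 2 of Lemma 2.3, applied with the bases $e$ and $1/e$, give Chernoff bounds for each $Z(K)$. By a union bound, there is a constant $A$ such that, with probability $1-O(n^{-t})$,

$$Z(K)\le2\Psi(K)+A\ln n,\qquad\Psi(K)\le A\,(Z(K)+\ln n)\qquad\text{for all }K\in\mathcal K. \tag{10}$$

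Since $\chi\le n$, the exceptional event contributes $O(1)$ to $\mathbb E\chi^t$. Assume (10), and put

$$\lambda=2(4q(d+2))^rA\ln n,\qquad k_0=2\lambda+A\ln n.$$

We may suppose that $m>k_0$, as otherwise $\chi=O(\log n)$. Call $z$ *light* if $\Psi(V(z))\le\lambda$.

Let $W_1$ consist of all bags missed by the points $z_B$, where $B$ runs over the nonempty pivotal bases with $\Psi(V_B)\le A(k_0+\ln n)$. By (10), $|W_1|=O(Y\log n)$, with $Y$ as in Lemma 5.2 for a larger constant.

We claim that every light $z\in D^*$ misses a bag of $W_1$. By (10), $z$ misses at most $k_0$ bags. Let $\mathcal F$ be the nonempty family of the other bags, and write $z(\mathcal F)=z_B$ with $B$ pivotal. This point equals or precedes $z$, so it lies in $D^*$ and misses some bag $X$. All the bags that it misses are outside $\mathcal F$. Thus $z$ also misses $X$, and $Z(V_B)\le k_0$. By (10), $\Psi(V_B)\le A(k_0+\ln n)$, so $X\in W_1$. This proves the claim.

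Now partition $D^*$ according to which instances of the bags of $W_1$ belong to $V(z)$. There are $O((1+|W_1|)^{d+1})$ parts, and each is convex. In each part, either all points miss a bag of $W_1$ or none does. In the second case the part contains no light point, by the claim, and Lemma 5.1 applies to it.

Each set $K$ supplied by that lemma has $\Psi(K)\ge2A\ln n$, and so contains a bag by (10). Adding one such bag for every $K$ and every part turns $W_1$ into a certificate. Therefore

$$\chi=O\big((1+Y\log n)^{d+1}\log^{q(d+1)}n\big),$$

and Lemma 5.2 bounds the moments of the right side. □

### 5.2 Finding the optimum

The algorithm is Clarkson's iterative reweighting [9], with the doubling search for the certificate size used in [4]. It makes no use of the kinds. We count arithmetic operations on real numbers. The size $T$ of the cube is either given or treated as a symbolic large number, as is usual in linear programming.

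**Algorithm 5.1.** *For $s=1,2,4,\dots$, give every bag weight 1 and repeat the following steps until $\lfloor6s\ln m\rfloor+1$ doublings have been made.*

1. *Draw $\lceil C_0s\ln n\rceil$ bags independently, with probabilities proportional to their weights. Call this family $R$. Here $C_0$ is a sufficiently large constant depending on $d$.*
2. *Solve $LP(S)$ for every nonempty set $S$ of at most $d+1$ instances from $R$. The least solution that misses no bag of $R$ is $z(R)$.*
3. *Find the bags missed by $z(R)$. If there are none, return $z(R)$.*
4. *If they carry at most a fraction $1/(2s)$ of the total weight, double their weights.*

**Theorem 5.2.** *Algorithm 5.1 returns $z^*$, whose centre maximizes (1) whenever (1) has a finite optimum. For fixed $d,q,r$ and generic data grouped as in Section 2.2, its expected running time is $O((n+\nu)\log^Cn)$, where $C$ depends only on $d,q,r$.*

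*Proof.* The point $z(R)$ always equals or precedes $z^*$. If it misses no bag, it is therefore $z^*$.

A fixed family of bags with relative weight above $1/(2s)$ avoids the sample with probability at most $n^{-C_0/2}$. Only $O(n^{d+1})$ families arise as the bags missed by some point. So, for large $C_0$, each iteration stops or doubles with probability at least $1/2$.

Suppose that $s\ge\chi$, and let $W$ be a smallest certificate. In each doubling, $z(R)$ lies in $D^*$ and hence misses a bag of $W$. After $k$ doublings, some bag of $W$ has weight at least $2^{k/s}$, while the total weight is at most $me^{k/(2s)}$. This forces $k\le6s\ln m$. The algorithm thus stops with $s<2\chi$, after $O(\chi\log n)$ iterations in expectation.

Each linear program has $d+2$ variables and $O(\nu)$ constraints, and is solved in time $O(\nu)$ [18]. An iteration therefore costs $O((n+\nu)(\chi\log n)^{d+2})$. For a given grouping, the expected total time is $O((n+\nu)(\chi\log n)^{d+3})$. We average over the grouping with Theorem 5.1. □

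## 6 Conclusions and extensions

For generic instances grouped at random, the concentric balls problem has few local optima, wherever the instances lie. With one kind, their expected number is at most the $d$-th power of the average bag size. For bounded bag size, each further kind can cost a logarithmic factor, up to $d$ such factors. With the dimension, the number of kinds and the bag size fixed, the exact problem is solvable in near-linear expected time.

The constants and the power of the logarithm in Section 5 are large, and we make no practical claim for the algorithm. Our results also do not analyze the Variable Neighborhood Search of [6], nor do they cover bags with their own random centres, as in Section 8.4 of that paper. It would be interesting to know how much dependence within a bag the bounds can tolerate, and whether a certificate of bounded expected size exists when there is only one kind.
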